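\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\mathsf{var}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm{bal}}}

\begin{document}

\title{The Efficiency of Cluster-Balanced Stepped Wedge Designs for Arbitrary Cluster Sizes and Decaying Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most stepped wedge designs place equal numbers of clusters on each sequence. Other allocations can be more efficient, especially when clusters differ in size, but analytical results on allocation have assumed that the correlation between two periods does not depend on how far apart they are. This paper bounds what can be gained by departing from balance when the cluster sizes are arbitrary and the covariance in each cluster is any mixture of exponential decays. This class contains the exchangeable, nested exchangeable, closed-cohort and first-order autoregressive models. No allocation, even one chosen with full knowledge of every size and covariance, has more than $1.652$ times the precision of the balanced design, and this constant cannot be reduced below $1.622$. Among allocations that treat clusters of all sizes alike, the least possible efficiency of the balanced design with $S$ sequences is exactly $2(S+1)/(3S)$. Randomizing $C$ whole clusters equally to the sequences loses at most a further fraction $CV^2/C$ of the precision on average, where $CV$ is the coefficient of variation of the sizes. For equal clusters with exponentially decaying correlation, the optimal allocation is found explicitly up to one scalar.
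\end{abstract}
Key words: {\it Autocorrelation; Cluster randomized trial; Optimal design; Stepped wedge design; Unequal cluster sizes.}

\section{Introduction}

In a stepped wedge design (SWD), clusters are followed for $T$ periods and each changes once from a standard treatment A to a new treatment B. The time of the change defines the sequence to which the cluster belongs. There are $S=T-1$ sequences, and the usual practice is to give each the same number of clusters. This spreads the work of introducing B evenly and requires no knowledge of the correlations.

Balance is not usually optimal. For clusters of equal size under the model of Hussey and Hughes (2007), Lawrie, Carlin and Forbes (2015) showed that the first and last sequences should receive extra clusters. Li, Turner and Preisser (2018) treated closed cohorts. Girling and Hemming (2016) and Zhan, de Bock and van den Heuvel (2018) allowed parallel arms, and Xiong et al.\ (2024) obtained related results for panel models. The effect of unequal sizes on balanced designs was studied by Girling (2018), Martin, Hemming and Girling (2019) and Harrison, Chen and Wang (2020).

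Matthews (2020) considered the choice of allocation when sizes are unequal. Using an approximation to the variance under the Hussey--Hughes model, he found in two trials that the best cluster-balanced design was within a few per cent of the best unrestricted design. He suggested that the loss would usually be minor, and doubted that his method would extend to autocorrelated errors.

Autocorrelation is now commonly assumed in planning (Kasza et al., 2019; Li, 2020). Optimal allocations under such models have been computed numerically (Moerbeek, 2023), and the review by Watson, Girling and Hemming (2023) notes that the methods giving exact formulae do not carry over to them. Recent work on incomplete and staircase designs (Hooper and Girling, 2026; Pain and Singh, 2026) concerns different design spaces. A trialist has therefore had no assurance that some combination of unequal sizes and decaying correlation will not make the balanced design very inefficient.

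The present paper provides that assurance, with constants that are sharp or nearly so. Section~\ref{s:var} expresses the variance in terms of two vectors for each cluster and establishes their shape. Section~\ref{s:eff} gives the efficiency bounds and the optimal design under exponential decay. Section~\ref{s:prac} deals with the randomization of whole clusters, and Section~\ref{s:disc} discusses the scope of the results. Proofs are in the appendices.

\section{Expression for the variance of $\widehat\theta$}\label{s:var}

\subsection{Models and allocations}

Assume throughout that $S\ge3$. Sequence $a$ receives A in periods $1,\ldots,a$ and B thereafter. The SWD uses $a=1,\ldots,S$, while $a=0$ and $a=T$ are the arms of a parallel trial. Let $x_a$ be the $T$-vector whose $j$th element is $-\frac12$ for $j\le a$ and $\frac12$ for $j>a$. Write $t_j=j-\frac12(T+1)$. A vector is called even or odd if it is an even or odd function of $t_j$.

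If cluster $i=1,\ldots,C$ is on sequence $a_i$, its vector of period means has expectation $\beta+\theta x_{a_i}$ and known dispersion matrix $V_i$. The period effects $\beta$ are unrestricted and clusters are independent. A dispersion matrix $V$ is called \emph{completely monotone} if
\begin{equation}\label{e:cm}
V_{jk}=v(|j-k|),\qquad v(h)=\int_{[0,1]}r^h\,d\eta(r),
\end{equation}
where $0^0=1$ and $\eta$ is a finite positive measure not concentrated at $1$. Such a matrix is positive definite.

Mass at $r=0$ represents residual error and independent cluster-period effects. Mass at $r=1$ represents persistent effects of clusters or of cohort members. Mass in between represents effects that decay. Thus \eqref{e:cm} covers the Hussey--Hughes, nested exchangeable, closed-cohort, exponential decay and proportional decay models. Each cluster may have its own $\eta$, so the number $N_i$ of individuals per period, the intra-class correlation and the rates of decay may all differ between clusters.

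Put $M_i=V_i^{-1}$. An \emph{allocation} $\pi$ places a fraction $\pi_{ia}\ge0$ of cluster $i$ on sequence $a$, with $\sum_a\pi_{ia}=1$. Its precision is
\begin{equation}\label{e:prec}
\PP(\pi)=\min_{\mu\in\mathbb R^T}\sum_{i,a}\pi_{ia}(x_a-\mu)^TM_i(x_a-\mu).
\end{equation}
For an allocation of whole clusters this is $\var(\widehat\theta)^{-1}$, where $\widehat\theta$ is the generalized least squares estimator.

An allocation is \emph{stratified} if $\pi_{ia}=p_a$ for every $i$, and its precision is then written $\PP(p)$. The minimum in \eqref{e:prec} is at $\mu=\sum p_ax_a$. Such a design arises when each group of like clusters is divided between the sequences in the same proportions. If the $V_i$ are all equal, every allocation is equivalent to a stratified one. The \emph{balanced design} has $p_1=\cdots=p_S=1/S$ and precision $\Pb$.

\subsection{Two vectors that determine the variance}

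Consider one cluster and omit the subscript $i$. Define
\[
s=M1_T,\qquad w=M\phi,\qquad \phi_j=\frac12\sum_{h=1}^{j-1}v(h)-\frac12\sum_{h=1}^{T-j}v(h).
\]
Then $s$ is even and $w$ is odd. Write $R(d)=s_1+\cdots+s_d$ and $Z=R(T)$.

\begin{lemma}\label{l:id}
For any positive definite $V$ with $V_{jk}=v(|j-k|)$,
\[
H(a,b):=x_a^TMx_b=L(a,b)+G(a,b),
\]
where $L$ and $G$ are symmetric and, for $0\le a\le b\le T$,
\[
L(a,b)=\frac Z4-\frac{R(b-a)}2,\qquad
G(a,b)=\sum_{n=1}^{T-b}(w_{a+n}s_{b+n}+s_{a+n}w_{b+n}).
\]
\end{lemma}

This is a form of the Gohberg--Semencul inversion formula for Toeplitz matrices, obtained by the displacement method of Kailath, Kung and Morf (1979). It is useful here because $L$ is linear in $s$ and $G$ is bilinear in $(s,w)$. Under the Hussey--Hughes model $s$ is constant and $w$ is proportional to $t$. Decay can alter these shapes in only one direction.

\begin{lemma}\label{l:shape}
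If $V$ is completely monotone, then
\begin{enumerate}
\item[(i)] $s_j$ is non-negative and is non-decreasing in $|t_j|$;
\item[(ii)] $w_j/t_j$, for $t_j\ne0$, is non-negative and is non-decreasing in $|t_j|$;
\item[(iii)] $G$ is positive semi-definite.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix A.

\section{Efficient and optimal designs}\label{s:eff}

\subsection{Cluster-balanced designs}

The main result is the following, in which $c^*=9-3\sqrt6=1.6515\ldots$

\begin{theorem}\label{t:main}
Let $V_1,\ldots,V_C$ be any completely monotone matrices.
\begin{enumerate}
\item[(a)] Every allocation to sequences $1,\ldots,S$ satisfies
\[
\PP(\pi)\le\min\left\{\frac{2S-1}{S+1},\,c^*\right\}\Pb .
\]
\item[(b)] Every stratified allocation to these sequences satisfies
\[
\PP(p)\le\frac{3S}{2(S+1)}\,\Pb .
\]
\item[(c)] If the parallel arms $0$ and $T$ may also be used, (a) and (b) hold with the factors $c^*+2/(S-1)$ and $3S/\{2(S-1)\}$ respectively.
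\item[(d)] Both factors for stratified allocations are attained. In (a), $c^*$ cannot be replaced by a number below $73/45=1.622\ldots$ This remains so if all clusters follow one Hussey--Hughes model and $\Pb$ is replaced by the precision of the best allocation with $C/S$ clusters on each sequence.
\end{enumerate}
\end{theorem}

The balanced design is therefore always more than 60\% efficient. The competitor in (a) may use the size and covariance of each individual cluster, whereas the balanced design uses no variance parameters. For exchangeable correlation and equal sizes, (b) can be deduced from the formula of Lawrie et al.\ (2015). The theorem shows that no mixture of decays produces a worse case.

Part (d) shows that unequal sizes do produce a worse case, since $73/45>3/2$. The example has many sequences, a few very large clusters and many small ones. So the small losses found by Matthews (2020) are not universal, even in his model, but the loss is always bounded.

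The proof is in Appendix B. As in the equivalence theorems of optimal design, any fixed $\mu$ in \eqref{e:prec} bounds the precision of all allocations. A single choice, a multiple of the mean of $x_1,\ldots,x_S$, serves for every cluster. Lemmas \ref{l:id} and \ref{l:shape} then reduce the comparison with $\Pb$ to the case where $s$ is a step function.

\subsection{Optimal designs under exponential decay}

Suppose that every cluster has size $n$ and follows the exponential decay model with intra-class correlation $\rho\in(0,1)$. Up to a constant factor,
\[
V=I+\nu\Gamma,\qquad \Gamma_{jk}=e^{-u|j-k|},\qquad \nu=n\rho/(1-\rho),\quad u>0 .
\]
Define $\kappa>u$ by $\cosh\kappa=\cosh u+\nu\sinh u$, and put
\[
c_2=\frac{\cosh2\kappa-\cosh\kappa}{(\cosh2\kappa-\cosh u)\sinh^2\frac\kappa2}
\left\{\frac{e^{\kappa T}}{\sinh^2\frac{\kappa-u}2}-\frac{e^{-\kappa T}}{\sinh^2\frac{\kappa+u}2}\right\}^{-1}.
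\]
Let $F_j=\sum_{a<j}p_a$ be the proportion of clusters receiving B in period $j$, so that $F_1=0$, $F_T=1$ and $p_a=F_{a+1}-F_a$.

\begin{theorem}\label{t:decay}
The optimal proportions on sequences $1,\ldots,S$ are unique. For some constant $c_1$ they satisfy
\begin{equation}\label{e:opt}
F_j=\left[\tfrac12+c_1\sinh(ut_j)+c_2\sinh(2\kappa t_j)\right]_0^1,\qquad j=2,\ldots,S,
\end{equation}
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. The constant is found by maximizing
\begin{equation}\label{e:quad}
2\sum_js_jw_j\mu_j-\mu^TM\mu,\qquad \mu_j=F_j-\tfrac12,
\end{equation}
over the one-parameter family \eqref{e:opt}.
\end{theorem}

Under exchangeable correlation the optimal $F_j$ is linear over these periods. With decay the line is replaced by two hyperbolic terms, and sequences beyond the points of truncation are not used. The proof is in Appendix C.

\section{Some practical considerations}\label{s:prac}

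Exact stratification is seldom possible when sizes vary. The next result shows how little is lost by simple randomization. It extends to general correlations the averaging over randomizations used by Harrison et al.\ (2020).

\begin{theorem}\label{t:rand}
Let $V_i=\Sigma_1+N_i^{-1}\Sigma_0$, with $\Sigma_1$ positive semi-definite and $\Sigma_0$ positive definite. Allocate $C\ge2$ whole clusters completely at random, with $\lfloor C/S\rfloor$ or more on each sequence and these numbers fixed in advance. Then
\[
\expect\{\var(\widehat\theta)^{-1}\}\ge\frac{S\lfloor C/S\rfloor}{C}\left(1-\frac{CV^2}{C}\right)\Pb ,
\]
where the expectation is over allocations and $CV$ is the coefficient of variation of the $N_i$, calculated with divisor $C-1$.
\end{theorem}

The proof is in Appendix D. Table~\ref{tab} gives the efficiencies guaranteed by Theorem~\ref{t:main}.

\begin{table}[h]
\centering
\caption{Lower bounds on the efficiency of the balanced design, rounded down. The bounds for stratified allocations are sharp.}\label{tab}
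\begin{tabular}{l|cccccc}
Number of sequences & 3&4&5&6&8&$\infty$\\\hline
Against all allocations &0.800&0.714&0.666&0.636&0.605&0.605\\
Against stratified allocations &0.888&0.833&0.800&0.777&0.750&0.666
\end{tabular}
\end{table}

The renal replacement therapy trial discussed by Matthews (2020) has $S=3$ and sizes $6,6,6,4,4,2$, so $1-CV^2/C=48/49$. Randomizing two clusters to each sequence gives an expected precision of at least 78\% of the best attainable. This holds for all completely monotone covariances of the form in Theorem~\ref{t:rand}. For his other example, with $S=4$, $C=22$ and $CV=0.9975$, the corresponding figure is 61\%.

\section{Discussion}\label{s:disc}

The results limit what the choice of allocation can achieve in a complete SWD. Whatever the sizes and the rates of decay, a balanced trial needs at most about 65\% more clusters of the same kinds than a perfectly tailored one. With three sequences the figure is 25\%. Part (c) of Theorem~\ref{t:main} gives a similar limit on the advantage of parallel and hybrid designs.

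It is not enough that the correlation be positive and decreasing. Appendix B shows that for $v(h)=\exp(-\epsilon h^2)$ the efficiency of the balanced design can be arbitrarily close to zero, even with equal clusters. The results also assume a constant treatment effect, known dispersion matrices and cluster sizes that do not change between periods.

Two questions remain open. The best constant in Theorem~\ref{t:main}(a) that is valid for all $S$ has been located only between $1.622$ and $1.652$. Also, Theorem~\ref{t:decay} requires equal clusters: for unequal clusters with decay, the optimum has been bounded but not described.

\section*{References}
{\small\parindent0pt\parskip3pt
Girling, A.J. (2018). Relative efficiency of unequal cluster sizes in stepped wedge and other trial designs under longitudinal or cross-sectional sampling. \emph{Stat. Med.} 37, 4652--4664.

Girling, A.J. and Hemming, K. (2016). Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. \emph{Stat. Med.} 35, 2149--2166.

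Harrison, L.J., Chen, T. and Wang, R. (2020). Power calculation for cross-sectional stepped wedge cluster randomized trials with variable cluster sizes. \emph{Biometrics} 76, 951--962.

Hooper, R. and Girling, A. (2026). Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637.

Hussey, M.A. and Hughes, J.P. (2007). Design and analysis of stepped wedge cluster randomized trials. \emph{Contemp. Clin. Trials} 28, 182--191.

Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34, 973--993.

Kailath, T., Kung, S.-Y. and Morf, M. (1979). Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 395--407.

Kasza, J., Hemming, K., Hooper, R., Matthews, J.N.S. and Forbes, A.B. (2019). Impact of non-uniform correlation structure on sample size and power in multiple-period cluster randomised trials. \emph{Stat. Methods Med. Res.} 28, 703--716.

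Lawrie, J., Carlin, J.B. and Forbes, A.B. (2015). Optimal stepped wedge designs. \emph{Statist. Probab. Lett.} 99, 210--214.

Li, F. (2020). Design and analysis considerations for cohort stepped wedge cluster randomized trials with a decay correlation structure. \emph{Stat. Med.} 39, 438--455.

Li, F., Turner, E.L. and Preisser, J.S. (2018). Optimal allocation of clusters in cohort stepped wedge designs. \emph{Statist. Probab. Lett.} 137, 257--263.

Martin, J., Hemming, K. and Girling, A. (2019). The impact of varying cluster size in cross-sectional stepped-wedge cluster randomised trials. \emph{BMC Med. Res. Methodol.} 19, 123.

Matthews, J.N.S. (2020). Highly efficient stepped wedge designs for clusters of unequal size. \emph{Biometrics} 76, 1167--1176; arXiv:1811.05359.

Moerbeek, M. (2023). Optimal allocation of clusters in stepped wedge designs with a decaying correlation structure. \emph{PLoS ONE} 18, e0289275.

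Pain, S. and Singh, S.P. (2026). Optimal cohort staircase designs. arXiv:2609.13740.

Watson, S.I., Girling, A. and Hemming, K. (2023). Optimal study designs for cluster randomised trials: an overview of methods and results. arXiv:2303.07953.

Xiong, R., Athey, S., Bayati, M. and Imbens, G. (2024). Optimal experimental design for staggered rollouts. \emph{Management Science} 70, 5317--5336.

Zhan, Z., de Bock, G.H. and van den Heuvel, E.R. (2018). Optimal unidirectional switch designs. \emph{Stat. Med.} 37, 3573--3588.
}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A: evaluating $\var(\widehat\theta)$}

\subsection*{Proof of Lemma \ref{l:id}}

Let $J_{jk}=\frac12\mathrm{sign}(j-k)$. Let $U$ be the odd function on the half-integers with $U(h+\frac12)-U(h-\frac12)=v(|h|)$. Summation gives
\[
(JV)_{jk}=\tfrac12\{U(j-k-\tfrac12)+U(j-k+\tfrac12)\}+\phi_k .
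\]
The first term is odd in $j-k$ and $VJ=-(JV)^T$, so $JV-VJ=\phi1_T^T+1_T\phi^T$. Hence $MJ-JM=ws^T+sw^T$.

The $k$th unit vector satisfies $e_k=x_{k-1}-x_k$ and $Je_k=\frac12(x_{k-1}+x_k)$. The $(j,k)$ element of $MJ-JM$ is $e_j^TMJe_k+(Je_j)^TMe_k$, and therefore
\begin{equation}\label{a:rec}
H(j-1,k-1)-H(j,k)=w_js_k+s_jw_k\qquad(1\le j,k\le T).
\end{equation}
As $x_T=-\frac121_T$, we have $H(T-d,T)=Z/4-R(d)/2$. Summing \eqref{a:rec} from $(a,b)$ to $(a+T-b,T)$ proves the lemma.\qed

For any even $s$ and odd $w$, the kernel $G$ satisfies
\begin{equation}\label{a:G}
G(0,b)=G(T,b)=0,\quad G(a,a)=2\sum_{j>a}s_jw_j,\quad \sum_{b=1}^SG(a,b)=Z\sum_{j>a}w_j .
\end{equation}
Indeed, the two sums in $G(0,b)$ cancel under $n\mapsto T+1-b-n$. Also $G$ obeys the recurrence \eqref{a:rec}, and summing it over $k$ gives the last identity.

\subsection*{Proof of Lemma \ref{l:shape}(i) and (ii)}

The idea is to compare the finite series with an infinite one, as in finite prediction theory (see Inoue and Kasahara, 2006). The conclusions are preserved under limits. We may therefore suppose that $\eta$ has mass $\eta_0>0$ at $0$ and finitely many further masses $\eta_l$ at points $e^{-u_l}\in(0,1)$.

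The spectral density, as a function of the cosine $y$ of the frequency, is
\[
f(y)=\eta_0+\sum_l\frac{\eta_l\sinh u_l}{\cosh u_l-y}.
\]
It increases between its poles, so it has one zero between consecutive poles and one beyond the last. These are all its zeros. Write them as $\cosh\kappa_l$, with $\kappa_l>0$. Since $f'>0$ at each zero,
\[
1/f(y)=\eta_0^{-1}-\sum_l d_l/(\cosh\kappa_l-y),\qquad d_l>0 .
\]
The doubly infinite dispersion matrix $\widetilde V$ thus has inverse $\Lambda=\eta_0^{-1}I-W$. Here $W_{jk}=\omega(|j-k|)$, and $\omega(h)$ is a positive combination of the $e^{-\kappa_lh}$. The rows of $\Lambda$ sum to $1/f(1)>0$.

Let $\mathsf I=\{1,\ldots,T\}$ and $\mathsf O=\mathbb Z\setminus\mathsf I$. The series $\Psi=\Lambda_{\mathsf{OO}}^{-1}=\sum_{n\ge0}\eta_0^{n+1}W_{\mathsf{OO}}^n$ converges and has non-negative elements. Block inversion gives $M=\Lambda_{\mathsf{II}}-W_{\mathsf{IO}}\Psi W_{\mathsf{OI}}$, so
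\begin{equation}\label{a:neg}
M_{jk}\le0\qquad(j\ne k).
\end{equation}
Moreover, if $\Lambda z=g$ with $z$ bounded, eliminating $z_{\mathsf O}$ gives $Mz_{\mathsf I}=g_{\mathsf I}+W_{\mathsf{IO}}\Psi g_{\mathsf O}$.

First take $z$ to be the vector of ones. Then
\[
f(1)s_j=1+\sum_{k>T}\{\omega(t_k-t_j)+\omega(t_k+t_j)\}(\Psi1)_k .
\]
This is a non-negative combination of $1$ and the $\cosh(\kappa_lt_j)$, which proves (i).

Next take $g_k=\frac12\mathrm{sign}(t_k)$ on $\mathsf O$ and $g=0$ on $\mathsf I$. Then $z=\widetilde Vg$ has $z_{\mathsf I}=\phi$. On odd vectors, $W_{\mathsf{OO}}$ acts on the half $k>T$ through the kernel $\omega(|t_k-t_{k'}|)-\omega(t_k+t_{k'})\ge0$. So $\Psi g_{\mathsf O}$ is odd and is non-negative for $k>T$. Consequently
\[
w_j=\sum_{k>T}\{\omega(t_k-t_j)-\omega(t_k+t_j)\}(\Psi g_{\mathsf O})_k
\]
is a non-negative combination of the $\sinh(\kappa_lt_j)$, which proves (ii).\qed

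\subsection*{Proof of Lemma \ref{l:shape}(iii)}

Put $\alpha_j=s_Tw_j+(w_T+\frac12)s_j$. Taking $k=T$ in \eqref{a:rec} and using $x_{T-1}=x_T+e_T$ gives
\[
\alpha_j=x_{j-1}^TMe_T=\tfrac12s_T-\sum_{k<j}M_{kT}.
\]
As $Z>0$, part (i) gives $s_T>0$. By \eqref{a:neg}, $\alpha$ is positive and non-decreasing. With $\alpha_j^*=\alpha_{T+1-j}$,
\[
\alpha_j\alpha_k-\alpha_j^*\alpha_k^*=s_T(2w_T+1)(w_js_k+s_jw_k).
\]
On $\{1,\ldots,S\}$ we therefore have $s_T(2w_T+1)G=AA^T-A^*A^{*T}$. Here $A_{an}=\alpha_{a+n}$ and $A^*_{an}=\alpha^*_{a+n}$ for $1\le a,n\le S$, both being zero when $a+n>T$.

That $AA^T-A^*A^{*T}$ is positive semi-definite is the classical Schur--Cohn argument. By continuity we may take $\alpha$ strictly increasing. The Enestr\"om--Kakeya theorem states that a polynomial with positive, strictly decreasing coefficients has no zero in $|z|\le1$. It applies to $P(z)=\sum_{h=0}^S\alpha_{T-h}z^h$. With $P^*(z)=z^SP(1/z)$, the ratio $P^*/P$ is analytic on the closed disc and has modulus one on the circle.

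Given $y\in\mathbb R^S$, put $Y(z)=\sum y_az^{a-1}$, and let $\langle\cdot\rangle$ discard all powers of degree $S$ or more. The elements of $A^Ty$ and $A^{*T}y$ are the coefficients of $\langle PY\rangle$ and $\langle P^*Y\rangle$. Since $\langle P^*Y\rangle=\langle(P^*/P)\langle PY\rangle\rangle$, Parseval's identity gives $\|A^{*T}y\|\le\|A^Ty\|$. The remaining rows of $G$ vanish by \eqref{a:G}.\qed

\section*{Appendix B: the efficiency of the balanced design}

\subsection*{Reduction to one cluster}

For a symmetric kernel $K$, let $\bar K(a)=S^{-1}\sum_{b=1}^SK(a,b)$ and $\bar K=S^{-1}\sum_{a=1}^S\bar K(a)$. For $0\le\xi\le1$ define the linear functionals
\begin{align*}
B(K)&=S^{-1}\textstyle\sum_{a=1}^SK(a,a)-\bar K,\\
Q(K,p)&=\textstyle\sum_ap_aK(a,a)-\sum_{a,b}p_ap_bK(a,b),\\
\Phi_\xi(K,a)&=K(a,a)-2\xi\bar K(a)+\xi^2\bar K .
\end{align*}
Then $\Pb=\sum_iB(H_i)$ and $\PP(p)=\sum_iQ(H_i,p)$. Let $\bar x=S^{-1}\sum_{a=1}^Sx_a$. Taking $\mu=\xi\bar x$ in \eqref{e:prec} gives
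\begin{equation}\label{a:dual}
\PP(\pi)\le\sum_i\max_a\Phi_\xi(H_i,a),
\end{equation}
where the maximum is over the permitted sequences. If $K$ is positive semi-definite, it is a Gram matrix, and a sum of squares is least about the mean. Hence
\begin{equation}\label{a:psd}
Q(K,p)\le\max_a\Phi_1(K,a).
\end{equation}

By Lemma~\ref{l:shape}(i), $s$ is a non-negative combination of \emph{step vectors}, equal to $0$ on the central $m$ periods and $1$ elsewhere. Here either $m=0$, or $1\le m\le T-2$ and $T-m$ is even. Any inequality linear in $s$ need only be checked for step vectors. For such a vector write $Z=T-m=2k$. Then
\begin{equation}\label{a:mom}
\sum_js_jt_j^2=\frac{Z(T^2+Tm+m^2-1)}{12},\qquad \sum_jt_j^2=\frac{ST(T+1)}{12}.
\end{equation}

The values of $\xi$ needed are $1$ and $\xi_0=3-\sqrt6$. The latter satisfies
\[
c^*=3\xi_0=3-3\xi_0+\xi_0^2=\tfrac12(3+\xi_0^2).
\]

\subsection*{Bounds for $L$}

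\begin{lemma}\label{l:L}
Let $s$ satisfy Lemma~\ref{l:shape}(i).
\begin{enumerate}
\item[(i)] For $p$ on $0,\ldots,T$, \ $Q(L,p)\le Z/4\le\dfrac{3S}{2(S-1)}B(L)$.
\item[(ii)] For $p$ on $1,\ldots,S$, \ $Q(L,p)\le\dfrac{3S}{2T}B(L)$.
\item[(iii)] For $1\le a\le S$, \ $\Phi_\xi(L,a)\le\left\{\dfrac{3S(1-\xi)^2}{2(S-1)}+\dfrac{3S\xi}T-\xi^2\right\}B(L)$.
\item[(iv)] For $a=0,T$, \ $\Phi_\xi(L,a)\le\left\{\dfrac{3S(1+\xi^2)}{2(S-1)}-\xi^2\right\}B(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s$ to be a step vector. By symmetry of $s$ and \eqref{a:mom},
\begin{align}
B(L)&=\frac1{S^2}\sum_{d=1}^{S-1}(S-d)R(d)=\frac1{2S^2}\sum_js_j\left\{t_j^2+\frac{S(S-2)}4\right\}\nonumber\\
&=\frac{k\{4S(S-1)+m(T+m)\}}{12S^2}.\label{a:BL}
\end{align}
This gives the second inequality in (i).

If $m=0$, then $L(a,b)=x_a^Tx_b$. If $m\ge1$, let $\varepsilon_1,\ldots,\varepsilon_T$ be orthonormal and extend them by $\varepsilon_{j+T}=-\varepsilon_j$. Put $y_a=\varepsilon_a+\cdots+\varepsilon_{a+k-1}$. For $d=|a-b|\le T$,
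\[
y_a^Ty_b=(k-d)_+-(d-T+k)_+=k-R(d)=2L(a,b).
\]
In both cases $L$ is positive semi-definite with diagonal $Z/4$, which proves (i).

For (ii) there are three cases. If $m=0$, then
\[
Q(L,p)=\tfrac12\sum p_ap_b|a-b|\le\frac{S-1}4=\frac{3S}{2T}B(L).
\]
If $k=1$, then $Q(L,p)=\frac12(1-\sum p_a^2)\le B(L)$. Otherwise $m\ge1$ and $k\ge2$, and we put
\[
z=\tfrac12(\varepsilon_{k-1}+\varepsilon_k+\varepsilon_S+\varepsilon_T)+k^{-1}\sum_{k<j<S}\varepsilon_j .
\]
For $1\le a\le S$, the indices $a,\ldots,a+k-1$ contain both $k-1$ and $k$, or contain both $S$ and $T$, or lie in $[k,S]$. Indices above $T$ contribute $-\varepsilon_j$ with $j\le k-2$, which is orthogonal to $z$. Hence $z^Ty_a\ge1$. Also $\|z\|^2=(k^2+k+m-2)/k^2$, so by the Cauchy--Schwarz inequality
\[
Q(L,p)=\frac k2-\frac12\Big\|\sum p_ay_a\Big\|^2\le\frac k2\left(1-\frac k{k^2+k+m-2}\right).
\]
On the other hand, \eqref{a:BL} and $T+m\ge S$ give
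\[
\frac{3S}{2T}B(L)\ge\frac k2\left(1-\frac{8-m}{4T}\right).
\]
As $T=2k+m$, it remains to check that $mk^2+(5m-8)k+(m-2)(m-8)\ge0$. For $m=1$ this expression is $k^2-3k+7>0$. For $m\ge2$ it increases with $k$ and equals $m^2+4m$ at $k=2$.

For (iii) and (iv), write $\bar R(a)=S^{-1}\sum_{b=1}^SR(|a-b|)$. Then
\[
\Phi_\xi(L,a)=(1-\xi)^2Z/4+\xi\bar R(a)-\xi^2B(L).
\]
Since $R$ is non-decreasing, $\bar R$ is convex on $1,\ldots,S$. It is also symmetric, so its maximum there is $\bar R(1)=\{k(S-2)+1\}/S$. By \eqref{a:BL}, the inequality $\bar R(1)\le3SB(L)/T$ is equivalent to $4m\le km(T+m)$, which is true. Together with (i), this proves (iii). Finally, $R(d)+R(T-d)=Z$ gives $\bar R(0)=\bar R(T)=Z/2$, and (iv) follows from (i).
\end{proof}

\subsection*{Bounds for $G$}

\begin{lemma}\label{l:G}
Let $s$ and $w$ satisfy Lemma~\ref{l:shape}(i) and (ii). For $1\le a\le S$,
\[
\Phi_1(G,a)\le\frac{3S}{2T}B(G),\qquad \Phi_{\xi_0}(G,a)\le c^*B(G).
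\]
For $a=0,T$, \ $0\le\Phi_\xi(G,a)\le\xi^2TB(G)/(S-1)$.
\end{lemma}

\begin{proof}
Write $D=\sum_jt_jw_j\ge0$. From \eqref{a:G},
\[
B(G)=\frac2S\sum_jt_js_jw_j-\frac{ZD}{S^2},\qquad
\Phi_\xi(G,a)=2\sum_{j>a}w_j\Big(s_j-\frac{\xi Z}S\Big)+\frac{\xi^2ZD}{S^2}.
\]
The last summand is odd, so the sum may be restricted to $j>\max(a,T-a)$.

Both $s_j$ and $t_jw_j$ are non-decreasing in $|t_j|$. Chebyshev's sum inequality gives $\sum t_js_jw_j\ge ZD/T$, so $B(G)\ge(S-1)ZD/(TS^2)$. This proves the claim for $a=0,T$.

Now let $1\le a\le S$ and let $s$ be a step vector. Suppose first that $\xi Z\le S$. Let $O$ be the set of periods with $t_j>0$ and $s_j=1$. Then
\[
\Phi_\xi(G,a)\le2\Big(1-\frac{\xi Z}S\Big)\sum_{j\in O}w_j+\frac{\xi^2ZD}{S^2}.
\]
Choose $c\ge0$ so that $\sum_Ot_j(w_j-ct_j)=0$. As $w_j/t_j$ is non-decreasing for $t_j>0$, the difference $w_j-ct_j$ changes sign there at most once, from negative to positive. It is non-positive at the positive $t_j$ outside $O$. It follows that $D\le c\sum t_j^2$. As $1/t_j$ decreases, it also follows that $\sum_Ow_j\le c\sum_Ot_j$. Using $2\sum_Ot_j\le Z(T+m)/4$ and \eqref{a:mom},
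\[
\Phi_\xi(G,a)\le\frac{cZ}{12S}X_\xi,\qquad B(G)\ge\frac{cZ}{12S}Y,
\]
where
\[
X_\xi=3(T+m)(S-\xi Z)+\xi^2T(T+1),\qquad Y=T^2-T-2+2Tm+2m^2 .
\]
For $\xi=\xi_0$ the condition $\xi Z\le S$ always holds, and
\[
c^*Y-X_{\xi_0}=(2c^*-3)Tm+c^*m^2+3m+(6-3c^*)T-2c^* .
\]
This is positive because $T\ge4$ and $3/2<c^*<12/7$. For $\xi=1$ the condition holds when $m\ge1$, and then $m\le T-2$ gives
\[
3SY-2TX_1=(T-2)(T^2-3)-6m^2\ge(T-2)(T-3)^2\ge0 .
\]

The remaining case is $\xi=1$, $m=0$. Here $B(G)=(S-1)D/S^2$ and $\Phi_1(G,a)\le TD/S^2-2w_T/S$. Since $w_j/t_j\le w_T/t_T$ and $t_T=S/2$, we have $D\le w_TT(T+1)/6$. Hence
\[
\Phi_1(G,a)\le\frac{S^2+5S-2}{(S+1)(S+2)}\,B(G).
\]
This factor is at most $3S/(2T)$, the inequality being equivalent to $(S-2)^2\ge0$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:main}(a)--(c)}

Recall that $H=L+G$, and note that $B(L)$ and $B(G)$ are non-negative.

For (a), take $\xi=1$ in \eqref{a:dual}. The factor for $L$ is $(2S-1)/T$, and the factor $3S/(2T)$ for $G$ is no larger. Next take $\xi=\xi_0$. The factor for $G$ is $c^*$, and that for $L$ is
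\[
c^*+\frac{3(1-\xi_0)^2}{2(S-1)}-\frac{3\xi_0}{S+1}\le c^* .
\]

For (b), apply Lemma~\ref{l:L}(ii) to $L$. For $G$, use Lemma~\ref{l:shape}(iii), \eqref{a:psd} and Lemma~\ref{l:G}.

For stratified allocations in (c), argue in the same way with Lemma~\ref{l:L}(i), noting that $T\le3S/2$. For general allocations take $\xi=\xi_0$. At $a=0,T$ the factor for $L$ is $c^*+3(1+\xi_0^2)/\{2(S-1)\}\le c^*+2/(S-1)$, and that for $G$ is $\xi_0^2T/(S-1)<c^*$.\qed

\subsection*{Proof of Theorem \ref{t:main}(d)}

If every $V_i=I$, the precision per cluster is $(S^2-1)/(6S)$ for the balanced design. It is $(S-1)/4$ for equal allocation to sequences $1$ and $S$, and $T/4$ for a parallel trial. So both stratified factors are attained.

For the last claim let $S=3h$, and let $n$ be an integer not divisible by $3$. Use the Hussey--Hughes model $V_i=N_i^{-1}I+n^{-1}1_T1_T^T$, with $h$ large clusters of size $n^2$ and $2hn^2$ small clusters of size $1$. Then $S$ divides $C$, and the total size is $Sn^2$. As $n\to\infty$, $M_i\to I$ for small clusters and $n^{-2}M_i\to\Pi=I-1_T1_T^T/T$ for large ones. Divide all precisions by $S^2n^2$, let $n\to\infty$ and then let $h\to\infty$.

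For any allocation with $C/S$ clusters on each sequence, take $\mu=\bar x$ in \eqref{e:prec}. The small clusters contribute at most $\frac23\cdot\frac16$ in the limit. With $y=a/S$, uniformly in $a$,
\[
S^{-1}(x_a-\bar x)^T\Pi(x_a-\bar x)=\tfrac13\{y^3+(1-y)^3\}-(y-\tfrac12)^2+o(1)=\tfrac1{12}+o(1).
\]
So the large clusters contribute $\frac13\cdot\frac1{12}$, and the limiting precision is at most $45/324$.

Now place one large cluster on each of the central $h$ sequences, and divide the small clusters equally between sequences $1$ and $S$. By symmetry the minimizing $\mu$ is odd, so $\Pi\mu=\mu$. At time $y\in(0,1)$ the limiting proportion of individuals on B is $F(y)=\min\{\max(y,\frac13),\frac23\}$. The limiting precision is
\[
\int_0^1F(y)\{1-F(y)\}\,dy-\int_{1/3}^{2/3}(y-\tfrac12)^2\,dy=\frac{74}{324}-\frac1{324}=\frac{73}{324}.
\]
The ratio of the two precisions is therefore at least $73/45$ in the limit.\qed

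\subsection*{A decreasing correlation for which the bounds fail}

Let $S$ be even and $v(h)=\exp(-\epsilon h^2)$. Then $V=\sum_{n\ge0}(2\epsilon)^ng_ng_n^T/n!$, where $(g_n)_j=t_j^n\exp(-\epsilon t_j^2)$. In the Cauchy--Binet expansion of the adjugate of $V$, the term using $g_0,\ldots,g_{S-1}$ dominates as $\epsilon\to0$. After rescaling, $M$ therefore tends to $\Delta\Delta^T$, where $\Delta_j=(-1)^j\binom S{j-1}$ is orthogonal to polynomials of degree below $S$.

The numbers $\Delta^Tx_a$, $1\le a\le S$, alternate in sign, sum to zero and have moduli $\binom{S-1}{a-1}$. Relative to equal allocation to the two central sequences, the balanced design has limiting efficiency
\[
\binom{2S-2}{S-1}\Big/\left\{S\binom{S-1}{S/2}^2\right\}\sim\sqrt{\frac{\pi}{4S}},
\]
which tends to zero as $S\to\infty$.

\section*{Appendix C: the optimal design under exponential decay}

Put $q_j=s_jw_j$ and $\mu=\sum p_ax_a$. By Lemma~\ref{l:id}, $H(a,a)=Z/4+2q^Tx_a$. So the precision per cluster is $Z/4$ plus the strictly concave function \eqref{e:quad}. Allocations correspond one-to-one to non-decreasing vectors with $\mu_1=-\frac12$ and $\mu_T=\frac12$.

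We maximize over the larger set $\mathcal B$, in which these end values are kept but monotonicity is replaced by $|\mu_j|\le\frac12$. The maximizer $\mu^*$ is unique, and hence odd.

\subsection*{The maximizer is non-decreasing}

We have $M=I-A^{-1}$, where now $A=I+\nu^{-1}\Gamma^{-1}$. This matrix is tridiagonal with negative off-diagonal elements and has a positive inverse. Also $As=\nu^{-1}\Gamma^{-1}1_T$ has positive elements, and so does $s$. If $y$ is column $k$ of $A^{-1}$ and $j<k$, then
\[
0<\sum_{l\le j}\{y_l(As)_l-s_l(Ay)_l\}=A_{j,j+1}(y_js_{j+1}-s_jy_{j+1}).
\]
Thus $M_{jk}/s_j$ decreases in $j$ for $j<k$. By symmetry it increases in $j$ for $j>k$.

Let $\mathcal L=\mathrm{diag}(s)^{-1}M$, so that $\mathcal L1_T=1_T$. Applied to the indicator of $\{j>a\}$, $\mathcal L$ gives $\sum_{k>a}M_{jk}/s_j$ for $j\le a$ and $1-\sum_{k\le a}M_{jk}/s_j$ for $j>a$. Both are non-increasing in $j$. Hence $I-\delta\mathcal L$ preserves non-decreasing vectors for all small $\delta>0$.

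Consider the map that sends $\mu$ to $(I-\delta\mathcal L)\mu+\delta w$ and then projects each coordinate so that the result lies in $\mathcal B$. It preserves non-decreasing vectors, because $w$ is non-decreasing. It is the projected gradient map for \eqref{e:quad} in the norm $(\sum s_j\mu_j^2)^{1/2}$, so for small $\delta$ it is a contraction with fixed point $\mu^*$. Iterating from a non-decreasing vector shows that $\mu^*$ is non-decreasing. It therefore gives the optimal allocation.

\subsection*{Evaluating $Vq$}

Put
\[
\chi(z)=\frac{\cosh\kappa-\cosh z}{\cosh u-\cosh z},\qquad E(z)=\frac{e^{(z-u)T/2}}{2\sinh\{(z-u)/2\}}.
\]
Let functions of $t$ denote the corresponding vectors. Summing geometric series gives, for $z\ne\pm u$,
\[
Ve^{zt}=\chi(z)e^{zt}+\nu E(z)e^{ut}+\nu E(-z)e^{-ut},\qquad \phi=-\nu E(0)\sinh(ut).
\]
Taking $z=0,\pm\kappa$, and using $\chi(\pm\kappa)=0$, we obtain
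\[
s=\frac1{\chi(0)}\left\{1-\frac{2E(0)\cosh(\kappa t)}{E(\kappa)+E(-\kappa)}\right\},\qquad
w=-\frac{E(0)\sinh(\kappa t)}{E(\kappa)-E(-\kappa)} .
\]
So $q$ is a combination of $\sinh(\kappa t)$ and $\sinh(2\kappa t)$. Hence $Vq$ is a combination of $\sinh(ut)$ and $\sinh(2\kappa t)$, the coefficient of the latter being
\[
\frac{\chi(2\kappa)E(0)^2}{\chi(0)\{E(\kappa)^2-E(-\kappa)^2\}}=c_2>0 .
\]

\subsection*{Proof of Theorem \ref{t:decay}}

Let $J$ now be the first period with $\mu^*_J=\frac12$, and put $g=q-M\mu^*$, an odd vector. Optimality gives $g_j=0$ for $|t_j|<t_J$, and $g_J\ge0$ if $J\le S$. For $|t_j|\le t_J$,
\[
(\Gamma g)_j=2\sinh(ut_j)\sum_{k\ge J}g_ke^{-ut_k}.
\]
Since $\mu^*=Vq-g-\nu\Gamma g$, there is a constant $c_1$ such that, for $|t_j|\le t_J$,
\[
\mu_j^*=y(t_j)-g_j,\qquad y(t)=c_1\sinh(ut)+c_2\sinh(2\kappa t).
\]
This is \eqref{e:opt} for $|t_j|<t_J$.

If $J\le S$, then $y(t_J)\ge\frac12$. As $c_2>0$ and $2\kappa>u$, the ratio $y(t)/\sinh(ut)$ increases for $t>0$. So $y(t)\ge\frac12$ for all $t\ge t_J$, which with oddness gives \eqref{e:opt} in the remaining periods. Every member of the family \eqref{e:opt} lies in $\mathcal B$, so maximizing \eqref{e:quad} over $c_1$ recovers $\mu^*$.\qed

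\section*{Appendix D: randomization of whole clusters}

Let $p_a$ be the proportion of clusters on sequence $a$. Put $\mu=\sum p_ax_a$, $d_i=x_{a_i}-\mu$, $M_+=\sum M_i$ and $\Omega=\sum p_a(x_a-\mu)(x_a-\mu)^T$. From \eqref{e:prec},
\[
\var(\widehat\theta)^{-1}=\sum_id_i^TM_id_i-\Big(\sum_iM_id_i\Big)^TM_+^{-1}\Big(\sum_iM_id_i\Big).
\]
Under randomization $\expect(d_id_i^T)=\Omega$, and $\expect(d_id_{i'}^T)=-\Omega/(C-1)$ for $i\ne i'$. Hence
\[
\expect\{\var(\widehat\theta)^{-1}\}=\frac C{C-1}\,\mathrm{tr}\Big\{\Big(M_+-\sum_iM_iM_+^{-1}M_i\Big)\Omega\Big\}.
\]

Choose coordinates in which $\Sigma_0=I$ and $\Sigma_1$ is diagonal. A diagonal element $\gamma\ge0$ of $\Sigma_1$ corresponds to the element $m_i=N_i/(1+\gamma N_i)$ of $M_i$. As $dm_i/d\gamma=-m_i^2$, the Cauchy--Schwarz inequality gives
\[
\frac d{d\gamma}\log\frac{\sum m_i^2}{(\sum m_i)^2}=2\left(\frac{\sum m_i^2}{\sum m_i}-\frac{\sum m_i^3}{\sum m_i^2}\right)\le0 .
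\]
The ratio $\sum m_i^2/(\sum m_i)^2$ is thus at most its value at $\gamma=0$, namely $\tau=\sum N_i^2/(\sum N_i)^2$. So $\tau M_+-\sum M_iM_+^{-1}M_i$ is positive semi-definite.

Now $C(1-\tau)/(C-1)=1-CV^2/C$ and $\mathrm{tr}(M_+\Omega)=\PP(p)$. Finally, \eqref{e:prec} gives $\PP(p)\ge S(\min_ap_a)\Pb$. This proves Theorem~\ref{t:rand}.\qed

\end{document}
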